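\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Minimax Quantization of Prior Probabilities:\\ Exact High-Rate Distortion for Families of Hypothesis Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prior probabilities are to be quantized to $K$ points when the likelihoods and costs of the hypothesis test are known only to lie in a given family. For three or more hypotheses, the exact high-rate asymptotics of the minimax mean Bayes risk error are found for every family with bounded costs and every distribution of priors. The constant is that of a least favorable mixture of models, so over a convex family nothing is lost to first order by designing the quantizer before the model is chosen. For two hypotheses this fails. The penalty is at most a factor of three, and it is exactly three when the likelihoods are unrestricted.
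\end{abstract}

\section{Introduction}

Suppose that each member of a population is in one of $M$ states, and that the prior probabilities of these states vary across the population with density $f$. A decision maker with room for only $K$ priors sorts the population into $K$ categories and tests each member with the Bayes rule for its category. Varshney and Varshney \cite{VV08} introduced this problem and measured the resulting loss by the mean Bayes risk error (MBRE). For $M=2$ and a smooth, strictly concave Bayes risk $J$, they obtained the high-rate approximation
\begin{equation}\label{eq:VV}
D\approx\frac{1}{24K^2}\Big(\int_0^1\big(-J''(p)f(p)\big)^{1/3}dp\Big)^3 .
\end{equation}

The categories behind \eqref{eq:VV} are tailored to one measurement model and one set of costs. Categories, however, tend to be reused. The referee in the example of \cite{VV08} classifies the players once, whereas the quality of the view and the stakes of a call change from play to play. The referee knows these conditions when making the call, but not when forming the categories.

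In this paper, one quantizer must therefore serve a whole family $\cF$ of Bayes risks. Let $D_K(\cF)$ be the least worst-case MBRE of a $K$-point quantizer, and put $n=M-1$. For $M\ge3$ we prove that
\begin{equation}\label{eq:main}
\lim_{K\to\infty}K^{2/n}D_K(\cF)
=\frac{q_n}{2}\sup_{J\in\overline{\operatorname{conv}}\,\cF}
\Big(\int f^{\frac{n}{n+2}}\det(-\nabla^2J)^{\frac{1}{n+2}}\,dp\Big)^{\frac{n+2}{n}},
\end{equation}
where $q_n$ is Zador's constant for squared error and the Hessian is taken almost everywhere. The only assumption is that the costs are bounded. The family may contain all likelihoods on all observation spaces, and the distribution of priors may have a singular part. For $M=2$, formula \eqref{eq:main} holds for finite families, and thus contains \eqref{eq:VV}, but it is false in general. We show that the right side must be multiplied by at most three, and that this factor is attained.

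Earlier sharp results concern a single distortion function. Bayes risk error is a Bregman divergence \cite{V11}. The high-rate formula for one such divergence was given by Liu and Belkin \cite{LB16}, and was proved by Boutoille and Pag\`es \cite{BP26} for $C^2$ generators with positive definite Hessian, under a compact support or bounded Hessian condition. The geometric counterpart is approximation by circumscribed polytopes, treated by Gruber \cite{G93} and B\"or\"oczky \cite{B00} for smooth bodies, by Ludwig \cite{L99} for all planar bodies, and by Ba\^eta \cite{B25} for smooth convex functions with continuous weights. Group minimax testing \cite{VV14} takes the worst case over priors for a known model, and \cite{RVG12} studies teams of agents with a known model. We know of no earlier determination of the constant when the worst case is taken over models.

The exponent in \eqref{eq:main} is to be expected from the partitions with small diameters and few hyperplane crossings that Matou\v{s}ek \cite{M96} used for zonoids; our concern is the constant. Several tools are borrowed. These are the covering argument of Dudley \cite{D74}, the reweighting method of Chazelle and Welzl \cite{CW89}, Lutwak's expression of affine surface area as an infimum \cite{L91}, dithering \cite{ZF96}, and independent local randomization from discrepancy theory \cite{BC87}.

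Section~\ref{sec:bre} sets up the problem. Section~\ref{sec:small} deals with sets of small probability or zero volume, and Section~\ref{sec:high} proves the two main theorems. Section~\ref{sec:ex} evaluates the constants in examples, and Section~\ref{sec:conc} concludes.

\section{Bayes Risk Error for a Family of Models}\label{sec:bre}

Identify the probability simplex with a set $\cP\subset\R^n$ through the coordinates $p=(p_0,\dots,p_{n-1})$, with $p_n=1-\sum_{j<n}p_j$. The priors have an arbitrary distribution $\mu$ on $\cP$, whose absolutely continuous part has density $f$. Put $s=n/(n+2)$ and $\|g\|_s=(\int g^s)^{1/s}$. For a set $X$, we write $|X|$ for its volume and $X^\rho$ for its closed $\rho$-neighborhood. The letter $C$ denotes constants that depend only on $M$.

A \emph{model} consists of likelihoods $g_0,\dots,g_n$, which are densities with respect to some measure $dy$ on some observation space, and costs $c_{ij}$ for deciding $h_i$ when $h_j$ is true. We normalize the costs to lie in $[0,1]$. The Bayes risk is
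\[
J(p)=\int\min_i\sum_jc_{ij}p_jg_j(y)\,dy,
\]
and this formula defines a concave function on all of $\R^n$.

For $r\in[0,1]^{M\times M}$, let $J_r(p)=M\min_i\sum_jr_{ij}p_j$. Let $\cM$ be the set of mixtures $\int J_r\,\pi(dr)$, where $\pi$ is a probability measure. Its members are concave and Lipschitz with constant $L=M\sqrt n$. It is convex, and it is compact for locally uniform convergence because the set of measures $\pi$ is weakly compact. Every Bayes risk belongs to $\cM$: draw $y$ from the density $M^{-1}\sum_kg_k$ and set $r_{ij}=c_{ij}g_j(y)/\sum_kg_k(y)$.

For a measure $\nu$ on $\cP$ with finite mass $m$ and mean $a$, and a concave $J$, define
\begin{equation}\label{eq:G}
G(\nu,J)=mJ(a)-\int J\,d\nu=\min_{\ell\text{ affine},\ \ell\ge J}\int(\ell-J)\,d\nu ,
\end{equation}
with $G(0,J)=0$. The risk of a Bayes rule designed for a representation point is an affine function of the true prior. It lies above $J$ and touches $J$ at that point. Hence a cell $R$ contributes at least $G(\mu|_R,J)$ to the MBRE, with equality if it is represented by its mean. As with any Bregman divergence \cite{BMDG05}, the mean is optimal for all models at once, so only the cells have to be designed.

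\begin{definition}
For a finite collection $\cR$ of disjoint Borel subsets of $\cP$, let $D(\cR,J)=\sum_{R\in\cR}G(\mu|_R,J)$. The \emph{minimax MBRE} of a nonempty family $\cF\subset\cM$ is
\[
D_K(\cF)=\inf_{\cR}\sup_{J\in\cF}D(\cR,J),
\]
where $\cR$ ranges over partitions of $\cP$ into at most $K$ cells. We write $D_K(J)$ for $D_K(\{J\})$, and $\cC$ for the closed convex hull of $\cF$ in $\cM$.
\end{definition}

A mixture of Bayes risks is the risk incurred when the model is drawn at random and revealed at the time of the decision. Since $D(\cR,J)$ is linear and continuous in $J$,
\begin{equation}\label{eq:weak}
D_K(\cF)=D_K(\cC)\ge\sup_{J\in\cC}D_K(J).
\end{equation}
The right side is the worst case for a designer who is told $J$ in advance.

\begin{lemma}\label{lem:basic}
Let $J,J'\in\cM$.
\begin{enumerate}
\item[(a)] $G(\nu+\nu',J)\ge G(\nu,J)+G(\nu',J)$. Thus splitting a cell does not increase $D$.
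\item[(b)] $0\le G(\mu|_R,J)\le L\mu(R)\operatorname{diam}R$ and $|G(\mu|_R,J)-G(\mu|_R,J')|\le2\mu(R)\sup_\cP|J-J'|$.
\item[(c)] For $0<t\le1$ there is a set $\cN_t\subset\cM$ of at most $(2M/t)^{M^2}$ functions such that every member of $\cM$ is within $t$, uniformly on $\cP$, of a convex combination of them.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) and nonnegativity follow from the second expression in \eqref{eq:G}, and the rest of (b) from the first. For (c), round the entries of $r$ down to multiples of $t/M$. This changes $J_r$ by at most $t$ on $\cP$.
\end{IEEEproof}

The distributional Hessian of $-J$ is a measure $\Lambda_J$ with positive semidefinite matrix values. Let $H_J$ be the density of its absolutely continuous part. By Alexandrov's theorem \cite[Ch.~6]{EG92}, for almost every $p$,
\begin{equation}\label{eq:alex}
J(p+u)=J(p)+\nabla J(p)^Tu-\tfrac12u^TH_J(p)u+o(|u|^2).
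\end{equation}
Integration by parts against a cutoff function shows that the measures $\Lambda_J$, $J\in\cM$, are uniformly bounded on bounded sets. They therefore depend weakly continuously on $J$. The portmanteau theorem then gives
\begin{equation}\label{eq:usc}
\limsup_k\int_{E^{\rho_k}}\tr(A\,d\Lambda_{J_k})\le\int_E\tr(A\,d\Lambda_J)
\end{equation}
whenever $J_k\to J$, $0\le\rho_k\to0$, $E$ is compact, and $A$ is a continuous positive semidefinite matrix field on $\R^n$.

We use two further classical results. Zador's theorem \cite[Thm.~6.2]{GL00} states that, for an integrable $g\ge0$ of bounded support in $\R^n$,
\begin{equation}\label{eq:zador}
\lim_{N\to\infty}N^{2/n}\inf_{a_1,\dots,a_N}\int\min_k|p-a_k|^2g(p)\,dp=q_n\|g\|_s .
\end{equation}
Here $q_n>0$, $q_1=1/12$ and $q_2=5/(18\sqrt3)$. Fan's minimax theorem \cite{F53} states that $\inf_x\max_y\Psi=\max_y\inf_x\Psi$ if $x$ ranges over a convex set, $y$ ranges over a compact convex set, and the real function $\Psi$ is convex in $x$ and concave and upper semicontinuous in $y$.

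\begin{definition}
The \emph{high-rate constants} of $J$ and of $\cF$ are
\[
Z(J)=\frac{q_n}{2}\big\|f(\det H_J)^{1/n}\big\|_s,\qquad Z^*=\sup_{J\in\cC}Z(J).
\]
\end{definition}

\section{Quantization of Small Sets}\label{sec:small}

The construction of Section~\ref{sec:high} leaves out a set of small probability and a set of zero volume. The model could concentrate its curvature on these sets, so we need bounds for them that are uniform over $\cM$.

Call a set \emph{$t$-flat for $J$} if its diameter is at most $\sqrt t$ and some affine $\ell\ge J$ satisfies $\ell-J\le t$ on it. For compact $S\subset\cP$, let $N(S,t)$ be the least $N$ such that, for every $J\in\cM$, the set $S$ can be partitioned into at most $N$ Borel sets that are $t$-flat for $J$.

\begin{lemma}\label{lem:cover}
For $0<t\le1$, $N(\cP,t)\le Ct^{-n/2}$. If $|S|=0$, then $N(S,t)=o(t^{-n/2})$ as $t\to0$.
\end{lemma}

\begin{IEEEproof}
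Let $\phi(p)=\frac12|p|^2-J(p)$ and $\Gamma_J=\{(p,y):p\in S,\ y\in\partial\phi(p)\}$. These compact sets lie in a bounded set independent of $J$. For $(p,y),(p',y')\in\Gamma_J$, the function $\ell(x)=J(p)+\langle p-y,x-p\rangle$ lies above $J$, and the supergradient inequality at $p'$ gives
\[
\ell(p')-J(p')+|p-p'|^2\le\langle p-p',y-y'\rangle .
\]
For positive definite $A$, let $T_A(p,y)=Ap+A^{-1}y$. The right side above is at most $\frac14|T_A(p,y)-T_A(p',y')|^2$. Hence the part of $\Gamma_J$ that $T_A$ maps into a closed cube of diameter $2\sqrt t$ projects onto a compact $t$-flat subset of $S$. Subsets of flat sets are flat, so a cover yields a partition. Taking $A=I$ proves the first assertion.

Now let $|S|=0$, and fix $J$ and $\delta>0$. The map $\Pi=(I+\partial\phi)^{-1}$ is defined and Lipschitz on $\R^n$ \cite{M62}, and
\[
\Gamma_J=\{(\Pi(z),z-\Pi(z)):z\in U\},\qquad U=\Pi^{-1}(S).
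\]
The set $U$ is compact. By the area formula, the derivative $\Pi'(z)$ has a nonzero null vector $v$ for almost every $z\in U$. If $A$ multiplies $v$ by $b$ and fixes $v^\perp$, then $A\Pi'(z)+A^{-1}(I-\Pi'(z))$ maps $v$ to $v/b$ and induces the identity modulo $v$. Its determinant is thus $1/b$.

It follows that, apart from a null set, $U$ splits into countably many measurable sets, on each of which one rational matrix $A$ makes the Jacobian of $z\mapsto T_A(\Pi(z),z-\Pi(z))$ smaller than $\delta/(1+|U|)$. The images have total volume less than $\delta$, and the null set has a null image for $A=I$. So there are matrices $A_j$ and open cubes $V_j$ with $\sum_j|V_j|<\delta$ such that the open sets $T_{A_j}^{-1}(V_j)$ cover $\Gamma_J$.

Finitely many of these sets suffice. They also cover $\Gamma_{J'}$ for all $J'$ near $J$, because a limit of subgradients is a subgradient of the limit function. For small $t$, the finitely many $V_j$ are covered by at most $C\delta t^{-n/2}$ cubes of diameter $2\sqrt t$. Since $\cM$ is compact, $\limsup_{t\to0}t^{n/2}N(S,t)\le C\delta$.
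\end{IEEEproof}

The partitions in Lemma~\ref{lem:cover} depend on $J$. Reweighting, in the manner of \cite{CW89,M96}, removes this dependence.

\begin{lemma}\label{lem:small}
Every Borel set $X\subset\cP$ has, for each $K\ge1$, a partition $\cR$ into at most $K$ cells with
\[
\sup_{J\in\cM}D(\cR,J)\le C\mu(X)K^{-2/n}.
\]
If $|X|=0$, the right side may be replaced by $o(K^{-2/n})$.
\end{lemma}

\begin{IEEEproof}
Assume $m=\mu(X)>0$. For $K$ below any fixed constant, one cell suffices by Lemma~\ref{lem:basic}(b).

\emph{The case $n\ge2$.} Let $X\subset S$ with $S$ compact, and let $0<t\le1$, $0<\eta<1$ and $N\ge N(S,t)$. We claim that some collection $\cR$ of at most $N/\eta$ disjoint subsets of $X$ covers all but mass $\eta m$ of $X$ and satisfies
\begin{equation}\label{eq:greedy}
\sup_{J\in\cM}D(\cR,J)\le Cm\big(t+N^{-1}\sqrt t\log(2/t)\big).
\end{equation}
Put $\tau=\eta m/N$ and $b=2L\tau\sqrt t$. Start with $\cR$ empty and add cells one at a time. At each step give $J\in\cN_t$ the weight $\exp(D(\cR,J)/b)$. Let $W$ be the total weight and $\bar J\in\cM$ the weighted average.

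If the uncovered part of $X$ has mass greater than $\eta m$, it contains a set of mass greater than $\tau$ that is $t$-flat for $\bar J$. If this set has an atom of mass at least $\tau$, add the atom as a cell; this leaves $W$ unchanged. Otherwise add a subset $R$ with $\tau\le\mu(R)\le2\tau$. Then $0\le G(\mu|_R,J)\le b$ for all $J\in\cM$, and $G(\mu|_R,\bar J)\le t\mu(R)$. As $e^x\le1+2x$ on $[0,1]$, the weight $W$ grows by a factor of at most $\exp(2t\mu(R)/b)$. The process stops within $m/\tau=N/\eta$ steps, and then
\[
\max_{J\in\cN_t}D(\cR,J)\le b\log W\le b\log\#\cN_t+2tm .
\]
Lemma~\ref{lem:basic}(b),(c) now gives \eqref{eq:greedy}.

Take $S=\cP$, $\eta=1/2$ and $N=\lceil Ct^{-n/2}\rceil$. Since $n\ge2$, the bound \eqref{eq:greedy} is at most $Cmt$. Apply it with $t_j=2^{j/2}t$ for $j=0,1,\dots$, each time to the uncovered part, whose mass is at most $2^{-j}m$. Once $t_j>1$, that mass is at most $mt^2$, and we make the remainder one cell. Summing geometric series gives at most $Ct^{-n/2}$ cells and distortion at most $Cmt$. This is the first assertion.

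If $|X|=0$, choose a compact $S\subset X$ with $\mu(X\setminus S)\le\eta$. Apply the claim to $S$ with $t=\eta K^{-2/n}$ and $N=\lfloor\eta K/2\rfloor$, as Lemma~\ref{lem:cover} permits for large $K$. This uses at most $K/2$ cells. The rest of $X$ has mass at most $2\eta$, and we apply the first assertion to it with $\lfloor K/2\rfloor$ cells. The total distortion is at most $C\eta K^{-2/n}+O(K^{-1-1/n}\log K)$, and $\eta$ is arbitrary.

\emph{The case $n=1$.} If $R$ lies in an open interval $I$, a supporting line at a point of $I$ gives $G(\mu|_R,J)\le\mu(R)|I|\Lambda_J(I)$. Also $\Lambda_J(\R)\le2L$. Cut $X$ at the multiples of $1/N$ and at the $N$-quantiles of $\mu|_X$, making each cut point a separate cell. There are at most $4N$ cells, and the distortion is at most $2Lm/N^2$.

If $|X|=0$, choose $S$ as above. It meets only $o(N)$ intervals of a grid of mesh $\eta/N$. This grid and the quantiles of $\mu|_S$ divide $S$ into at most $2N+o(N)$ cells, with distortion at most $2L\eta/N^2$. Take $N=\lfloor K/6\rfloor$ and apply the first assertion to $X\setminus S$ with $\lfloor K/2\rfloor$ cells.
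\end{IEEEproof}

\section{High-Rate Quantization}\label{sec:high}

\subsection{Converse}

\begin{lemma}\label{lem:conv}
For every $J\in\cM$, $\liminf_KK^{2/n}D_K(J)\ge Z(J)$. Consequently $Z^*<\infty$.
\end{lemma}

\begin{IEEEproof}
Assume $Z(J)>0$, and fix $z<Z(J)$ and $0<\epsilon<1/3$. Consider the interior points of $\cP$ at which $f>0$ and \eqref{eq:alex} holds with $H_J$ positive definite. By the theorems of Lusin and Egorov, this set is exhausted, up to a null set, by compact sets on which $H_J$ is continuous and \eqref{eq:alex} is uniform. Cut a large such compact set by a fine grid, and delete a thin open neighborhood of the grid hyperplanes. We obtain finitely many disjoint compact sets $E_i$, and positive definite forms $Q_i(u)=\frac12u^TH_iu$, with two properties. First,
\[
\frac{q_n}{2}\Big(\sum_iw_i\Big)^{1/s}\ge z,\qquad w_i=\int_{E_i}\big(f(\det H_i)^{1/n}\big)^s dp .
\]
Second, $\beta(p,p')=J(p)+\nabla J(p)^T(p'-p)-J(p')$ satisfies
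\[
|\beta(p,p')-Q_i(p'-p)|\le\epsilon Q_i(p'-p),\qquad p\in E_i,\ p'\in\operatorname{conv}E_i .
\]

If $\nu$ is a probability measure on $E_i$ with mean $a$, then $\iint Q_i(p'-p)\,d\nu\,d\nu=2\int Q_i(p-a)\,d\nu$. Therefore
\begin{equation}\label{eq:local}
G(\nu,J)=\iint\beta(p,p')\,d\nu\,d\nu-\int\beta(p,a)\,d\nu\ge(1-3\epsilon)\int Q_i(p-a)\,d\nu .
\end{equation}
By homogeneity, the resulting inequality holds for all finite $\nu$ on $E_i$.

By \eqref{eq:alex}, $J$ is not affine on any segment that starts in one of the $E_i$. By compactness there is $c>0$ such that $J(\frac{p+p'}2)\ge\frac12(J(p)+J(p'))+c$ whenever $p$ and $p'$ lie in different sets $E_i$. Hence, for an affine $\ell\ge J$, the set $\{\ell-J<c\}$ meets at most one $E_i$.

Take a partition $\cR$ with at most $K$ cells, and let $\ell_R$ attain the minimum in \eqref{eq:G} for the cell $R$. Assign $R$ to $i$ if $\{\ell_R-J<c\}$ meets $E_i$. If $K_i$ cells are assigned to $i$, then $\sum_iK_i\le K$. Form a codebook for $E_i$ from the means of the nonzero measures $\mu|_{R\cap E_i}$ with $R$ assigned to $i$. Add $N_0$ fixed points $a$ such that $\min_aQ_i(p-a)\le c$ on $E_i$. Use \eqref{eq:local} on the assigned cells and $\ell_R-J\ge c$ on the others. Then apply \eqref{eq:zador} in the coordinates $H_i^{1/2}p$. If $N_0$ is large enough, independently of $K$, this gives
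\[
\sum_{R\in\cR}\int_{R\cap E_i}(\ell_R-J)\,d\mu\ge(1-3\epsilon)(1-\epsilon)\frac{q_n}{2}\,w_i^{1/s}(K_i+N_0)^{-2/n}.
\]
Summing over $i$ and using H\"older's inequality yields $D(\cR,J)\ge(1-3\epsilon)(1-\epsilon)z\,(K+O(1))^{-2/n}$. This proves the inequality. Lemma~\ref{lem:small} with $X=\cP$ then gives $Z(J)\le C$.
\end{IEEEproof}

\subsection{Cell Shapes and Point Densities}

For a single model, the best local cell shape is dictated by $H_J$. For a family, one choice must serve every $J$. The minimax theorem does not apply to partitions, but it does apply to the matrix field that describes their local second moments.

\begin{lemma}\label{lem:dual}
Suppose $\int f>0$. Let $\epsilon>0$ and let $X_0\subset\cP$ be a Borel set of zero volume. There are finitely many disjoint compact sets $E_i\subset\operatorname{int}\cP\setminus X_0$, numbers $f_i>0$ with $f\le f_i$ on $E_i$, positive definite matrices $A_i$, and $\rho>0$ with the following properties. The integral of $f$ outside $\bigcup_iE_i$ is at most $\epsilon$. The numbers $\lambda_i=f_i^{n/2}(\det A_i)^{-1/2}$ satisfy $\sum_i\lambda_i|E_i|=1$. Finally,
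\begin{equation}\label{eq:dual}
\frac{q_n}{2n}\sum_i\tr\big(A_i\Lambda_J(E_i^\rho)\big)\le Z^*+\epsilon\qquad\text{for all }J\in\cC .
\end{equation}
\end{lemma}

\begin{IEEEproof}
By Lusin's theorem, choose a compact $F\subset\operatorname{int}\cP\setminus X_0$ of positive volume on which $f$ is positive and continuous, with $\int_{\cP\setminus F}f\le\epsilon/2$. For a continuous positive definite field $A$ on $F$, put
\[
\Phi(A,J)=\int_F\tr(A\,d\Lambda_J),\qquad\kappa(A)=\int_Ff^{n/2}(\det A)^{-1/2}dp .
\]
The function $\Psi=\Phi+2\kappa$ is convex in $A$ and affine in $J$. It is upper semicontinuous in $J$ by \eqref{eq:usc}, applied to a continuous positive semidefinite extension of $A$.

For a number $x>0$ and a positive semidefinite $H$, with $\alpha=(x(\det H)^{1/n})^s$, we have
\begin{equation}\label{eq:point}
\inf_{A\succ0}\big\{\tr(AH)+2x^{n/2}(\det A)^{-1/2}\big\}\le(n+2)\alpha .
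\end{equation}
For invertible $H$, take $A=\alpha H^{-1}$. For singular $H$, compare with $H+\delta I$ and let $\delta\to0$.

Fix $J$ and a dense sequence of positive definite matrices. Define a Borel field to be $\delta I$ on a null set carrying the singular part of $\Lambda_J$. At every other point $p$, let it be the best of the first $k$ matrices in \eqref{eq:point}, for $x=f(p)$ and $H=H_J(p)$. This field takes finitely many values. It is therefore a limit, almost everywhere for $dp+\tr\Lambda_J$, of continuous fields with values in their convex hull. Apply dominated convergence to this limit, and then let $\delta\to0$ and $k\to\infty$. We obtain
\[
\inf_A\Psi(A,J)\le(n+2)\int_F\big(f(\det H_J)^{1/n}\big)^sdp\le(n+2)(2Z^*/q_n)^s,\qquad J\in\cC .
\]
By Fan's theorem, $\inf_A\max_{J\in\cC}\Psi$ obeys the same bound. The weighted arithmetic--geometric mean inequality gives $\Psi\ge(n+2)(\Phi\kappa^{2/n}/n)^s$. So there is one field $A$ with
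\[
\frac{q_n}{2n}\,\kappa(A)^{2/n}\max_{J\in\cC}\Phi(A,J)\le Z^*+\epsilon/3 .
\]

Cut $F$ by a fine grid and delete a thin open neighborhood of the grid hyperplanes, losing at most $\epsilon/2$ of the integral of $f$ and keeping positive volume. On the resulting pieces $E_i$, choose constants with $f\le f_i\le(1+\delta)f$ and $A\preceq A_i\preceq(1+\delta)A$. For small $\delta$,
\[
\frac{q_n}{2n}\Big(\sum_i\lambda_i|E_i|\Big)^{2/n}\max_{J\in\cC}\sum_i\tr\big(A_i\Lambda_J(E_i)\big)\le(1+\delta)^2(Z^*+\epsilon/3)\le Z^*+\epsilon/2 .
\]
The left side is unchanged when all $A_i$ are multiplied by one positive number, so we may arrange that $\sum_i\lambda_i|E_i|=1$. Compactness of $\cC$ and \eqref{eq:usc} give \eqref{eq:dual} for small $\rho$.
\end{IEEEproof}

We always apply Lemma~\ref{lem:dual} with a set $X_0$ that carries the singular part of $\mu$, and we write $E=\bigcup_iE_i$. It then suffices to quantize $E$. Indeed, suppose that as $\Delta\to0$ we can partition $E$ into at most $(1+o(1))\Delta^{-n}$ cells with distortion at most $(z+o(1))\Delta^2$. Fix $0<\eta<1/3$ and take $\Delta^{-n}=(1-3\eta)K$. Apply Lemma~\ref{lem:small} to $X_0$ and to $\cP\setminus(E\cup X_0)$, with $\lfloor\eta K\rfloor$ cells each. For large $K$ this gives a partition of $\cP$ into at most $K$ cells with
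\begin{equation}\label{eq:complete}
K^{2/n}D\le(1-3\eta)^{-2/n}z+C\epsilon\eta^{-2/n}+o(1).
\end{equation}
The added cells and their distortion bound do not depend on $J$. Each use of \eqref{eq:complete} below ends by letting $K\to\infty$, then $\epsilon\to0$, and then $\eta\to0$. If $\int f=0$, then $Z^*=0$ and both theorems below follow directly from Lemma~\ref{lem:small}, so their proofs assume $\int f>0$.

\subsection{Three or More Hypotheses}

\begin{theorem}\label{thm:main}
Let $M\ge3$. For every distribution $\mu$ of the priors and every nonempty family $\cF$ of Bayes risks with costs in $[0,1]$,
\[
\lim_{K\to\infty}K^{2/n}D_K(\cF)=\lim_{K\to\infty}K^{2/n}\sup_{J\in\cC}D_K(J)=Z^*.
\]
The second equality also holds for $M=2$.
\end{theorem}

\begin{IEEEproof}
The lower bounds follow from \eqref{eq:weak} and Lemma~\ref{lem:conv}. For the upper bounds, take the data of Lemma~\ref{lem:dual}. Implied constants below may depend on these data and on $\epsilon$, but not on $\Delta$ or $J$.

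\emph{A random partition.} By \eqref{eq:zador}, there are a partition $V_1,\dots,V_N$ of $[0,1)^n$ and points $v_k$ with
\[
\sigma:=\sum_k\int_{V_k}|u-v_k|^2du\le(1+\epsilon)q_nN^{-2/n}.
\]
Let $T_i=\Delta N^{1/n}f_i^{-1/2}A_i^{1/2}$, so that $\det T_i=N\Delta^n/\lambda_i$. Let $\Omega$ be a uniformly random orthogonal matrix, and let $U$ be independent and uniform on $[0,1)^n$. The sets
\[
T_i\Omega(V_k+j+U),\qquad1\le k\le N,\ j\in\mathbb Z^n,
\]
form a random tiling $\mathcal T_i$ of $\R^n$ whose tiles have diameter $O(\Delta)$.

Divide $\R^n$ into cubical blocks $B$ of side $\Delta^{2/3}$. Partition each nonempty set $E_i\cap B$ by its own independent copy of $\mathcal T_i$, and let $\cR$ be the resulting partition of $E$. Every period cell of $\mathcal T_i$ that meets $B$ lies within $O(\Delta)$ of $B$. Hence at most $(1+O(\Delta^{1/3}))\lambda_i|B|\Delta^{-n}$ tiles meet $B$. Since $E_i$ is compact, the total volume of the blocks that meet it tends to $|E_i|$. Every realization of $\cR$ thus has at most $(1+o(1))\Delta^{-n}$ cells.

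\emph{The mean distortion.} If a Borel set $V$ lies within distance $\rho/3$ of a point $v$, then
\begin{equation}\label{eq:shift}
\int_{\R^n}G(\mu|_{E_i\cap(V+x)},J)\,dx\le\frac{f_i}{2}\int_V(u-v)^T\Lambda_J(E_i^\rho)(u-v)\,du .
\end{equation}
To see this, note that only those $x$ with $x+v\in E_i^{\rho/3}$ contribute. For smooth concave $J$, use the tangent plane at $x+v$ in \eqref{eq:G}. The integrand on the left is then at most
\[
f_i\int_V\int_0^1(1-\theta)\,(u-v)^TH_J\big(x+v+\theta(u-v)\big)(u-v)\,d\theta\,du .
\]
Integrating in $x$ gives \eqref{eq:shift} with $E_i^{2\rho/3}$ in place of $E_i^\rho$. Mollification gives \eqref{eq:shift} for general $J$.

The expectation of $D(\cR,J)$ does not change if all blocks use the same copy of $\mathcal T_i$. By Lemma~\ref{lem:basic}(a), we may then ignore the cuts along block boundaries. Given $\Omega$, the translations $T_i\Omega(j+U)$ have constant intensity $1/\det T_i$. For small $\Delta$, apply \eqref{eq:shift} to $V=T_i\Omega V_k$ and $v=T_i\Omega v_k$. Using $\mathbb E[\Omega uu^T\Omega^T]=|u|^2I/n$, we find for every $J\in\cM$ that
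\begin{equation}\label{eq:mean}
\mathbb E\,D(\cR,J)\le\sum_i\frac{f_i\sigma}{2n}\tr\big(T_i\Lambda_J(E_i^\rho)T_i\big)
\le(1+\epsilon)\Delta^2\frac{q_n}{2n}\sum_i\tr\big(A_i\Lambda_J(E_i^\rho)\big).
\end{equation}
This is $O(\Delta^2)$ uniformly on $\cM$, and at most $(1+\epsilon)(Z^*+\epsilon)\Delta^2$ on $\cC$. For each $J\in\cC$ separately, some realization does no worse than the mean. By \eqref{eq:complete}, the second equality of the theorem follows for all $n\ge1$.

\emph{One realization for all models.} Now let $n\ge2$. For fixed $J\in\cM$, the distortion $D(\cR,J)$ is a sum of independent contributions, one from each set $E_i\cap B$. By Lemma~\ref{lem:basic}(b), each lies in $[0,b]$, where $b=O(\Delta^{1+2n/3})=O(\Delta^{7/3})$. The sum of their variances is at most $b\,\mathbb E\,D(\cR,J)=O(b\Delta^2)$. Bernstein's inequality gives
\[
\Pr\big[D(\cR,J)>\mathbb E\,D(\cR,J)+\epsilon\Delta^2\big]\le\exp(-c\Delta^{-1/3}),
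\]
with $c>0$ independent of $J$ and $\Delta$. The size of $\cN_{\Delta^3}$ is polynomial in $1/\Delta$. For small $\Delta$, some realization therefore avoids this event for every $J\in\cN_{\Delta^3}$.

The difference $D(\cR,J)-\mathbb E\,D(\cR,J)$ is linear in $J$. By Lemma~\ref{lem:basic}(b),(c), for the chosen realization it is at most $\epsilon\Delta^2+4\Delta^3$ throughout $\cM$. Thus a single partition satisfies
\[
\sup_{J\in\cC}D(\cR,J)\le\big((1+\epsilon)(Z^*+\epsilon)+\epsilon+o(1)\big)\Delta^2,
\]
and \eqref{eq:complete} completes the proof.
\end{IEEEproof}

\subsection{Two Hypotheses}

The last step above has a geometric meaning. The kinks of $J_r$ lie on hyperplanes, and when $n\ge2$ a hyperplane crosses many independently quantized blocks. When $n=1$ a kink is a point, and it can be placed exactly at a representation point.

Write $p=p_0$. Fix $c_{00}=c_{11}=0$ and $c_{10},c_{01}\in(0,1]$, and let $\cB$ be the family of Bayes risks of all likelihood pairs with these costs, regarded as functions on $[0,1]$. We recall the standard fact that $\cB$ consists of all concave $J$ with
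\[
0\le J(p)\le\min\{c_{10}p,\,c_{01}(1-p)\}.
\]
Every Bayes risk obeys these bounds. Conversely, such functions are exactly those of the form $J(p)=\int\min\{p(1-t),(1-p)t\}\,\Lambda(dt)$, where $\Lambda=-J''$ is a measure on $(0,1)$ with
\begin{equation}\label{eq:budget}
\int(1-t)\,\Lambda(dt)\le c_{10},\qquad\int t\,\Lambda(dt)\le c_{01}.
\end{equation}
To realize $J$, give the observation the law $(1-t)\Lambda(dt)/c_{10}$ under $h_0$ and $t\Lambda(dt)/c_{01}$ under $h_1$, with the missing mass placed at $0$ and at $1$ respectively.

\begin{theorem}\label{thm:bin}
Let $M=2$ and let $\mu$ be arbitrary.
\begin{enumerate}
\item[(a)] For every nonempty family $\cF$ of Bayes risks with costs in $[0,1]$,
\[
Z^*\le\liminf_KK^2D_K(\cF)\le\limsup_KK^2D_K(\cF)\le3Z^*.
\]
\item[(b)] If $\{\Lambda_J:J\in\cF\}$ is totally bounded in total variation on each compact subinterval of $(0,1)$, in particular if $\cF$ is finite, then $K^2D_K(\cF)\to Z^*$.
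\item[(c)] If $\cF=\{J\in\cB:\sup_{[0,1]}|J-J_0|\le\delta\}$ for some $J_0\in\cB$ and $\delta>0$, in particular if $\cF=\cB$, then $K^2D_K(\cF)\to3Z^*$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) The lower bound follows from \eqref{eq:weak} and Lemma~\ref{lem:conv}. For the upper bound, take the data of Lemma~\ref{lem:dual} and cut $E_i$ at the multiples of $\Delta_i=\Delta/\lambda_i$. This gives a partition $\cR$ of $E$ into at most $(1+o(1))/\Delta$ cells. For Lebesgue measure on an interval $I$,
\[
G(dp|_I,J)=\tfrac12\int_I\operatorname{dist}(t,\partial I)^2\,\Lambda_J(dt),
\]
as one checks for $J(p)=-(p-t)_+$ and extends by linearity. Let $\gamma(x)=\frac12\operatorname{dist}(x,\mathbb Z)^2$, which has maximum $1/8$ and mean $1/24$. By \eqref{eq:G}, $G$ is monotone in the measure. Since $f_i\Delta_i^2=A_i\Delta^2$, it follows that
\begin{equation}\label{eq:saw}
D(\cR,J)\le\Delta^2\sum_iA_i\int_{E_i^{\Delta_i}}\gamma(t/\Delta_i)\,\Lambda_J(dt).
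\end{equation}
Here $q_1/2=1/24$. By \eqref{eq:dual}, for small $\Delta$ the right side is at most $3(Z^*+\epsilon)\Delta^2$ on $\cC$. Now use \eqref{eq:complete}.

(b) Choose a countable subfamily whose measures $\Lambda_J$ are dense in total variation on each compact subinterval. Let $X_0$ also carry their singular parts. It then carries the singular part in $(0,1)$ of $\Lambda_J$ for every $J\in\cF$, so $\Lambda_J$ is absolutely continuous on $E$. For fixed $J\in\cF$, we have $\Lambda_J(E_i^{\Delta_i}\setminus E_i)\to0$. By the Riemann--Lebesgue lemma, the integral in \eqref{eq:saw} therefore tends to $\Lambda_J(E_i)/24$. Since $\gamma$ is bounded, total boundedness makes this convergence uniform over $\cF$. The factor three in part (a) is thus replaced by one.

(c) On $[0,1]$ this family is closed and convex. Fix $J_1\in\cF$ and $0<\theta<1$, and put $J=(1-\theta)J_1+\theta J_0$. Then $|J-J_0|\le(1-\theta)\delta$ and $Z(J)\ge(1-\theta)Z(J_1)$. Fix an integer $N\ge2L/(\theta\delta)$.

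Given any partition $\cR$ with at most $K$ cells, let $\hat J$ be the piecewise linear interpolant of $J$ whose nodes are the cell means and the multiples of $1/N$. It is concave, $0\le\hat J\le J$, and $J-\hat J\le2L/N$. Hence $\hat J\in\cF$. Since $\hat J=J$ at every cell mean,
\begin{equation}\label{eq:chord}
D(\cR,\hat J)=D(\cR,J)+\int(J-\hat J)\,d\mu .
\end{equation}

The last term is the error of approximation by chords, which is classically twice that of approximation by tangents \cite{MV75}. We prove the version needed here. For an open interval $I\subset(0,1)$, let $e(I)$ be the integral over $I$ of $f$ times the gap between $J$ and its chord on $I$. If $p$ is a Lebesgue point of $f$ at which \eqref{eq:alex} holds, then $e(I)/|I|^3\to f(p)H_J(p)/12$ as $I\ni p$ shrinks. The upper semicontinuous functions
\[
\omega_N(p)=\inf\{e(I)/|I|^3:\ p\in I,\ |I|\le1/N\}
\]
therefore increase to $fH_J/12$ almost everywhere.

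The nodes determine at most $K+N$ intervals, and each satisfies $e(I)^{1/3}\ge\int_I\omega_N^{1/3}$. By H\"older's inequality,
\[
\int(J-\hat J)\,d\mu\ge\sum_Ie(I)\ge(K+N)^{-2}\|\omega_N\|_{1/3}.
\]
With \eqref{eq:chord} and Lemma~\ref{lem:conv}, this gives $\liminf_KK^2D_K(\cF)\ge Z(J)+\|\omega_N\|_{1/3}$. By monotone convergence, $\|\omega_N\|_{1/3}\to2Z(J)$ as $N\to\infty$. Let $\theta\to0$ and take the supremum over $J_1$. The lower bound $3Z^*$ follows, and part (a) matches it.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Binary Tests with Arbitrary Likelihoods}

Assume $\int f>0$ and let $w_\theta(p)=\theta(1-p)/c_{10}+(1-\theta)p/c_{01}$. Then
\begin{equation}\label{eq:explicit}
\lim_{K\to\infty}K^2D_K(\cB)=\frac18\min_{0\le\theta\le1}\Big(\int_0^1\sqrt{f/w_\theta}\,dp\Big)^2 .
\end{equation}
Indeed, by \eqref{eq:budget} and homogeneity, $(24Z^*)^{-1}=\inf_H\max_\theta\int Hw_\theta$, where $H$ ranges over the convex set of integrable $H\ge0$ with $\|fH\|_{1/3}\ge1$. Fan's theorem exchanges the infimum and the maximum. For fixed $\theta$, H\"older's inequality gives $\int Hw_\theta\ge(\int\sqrt{f/w_\theta})^{-2}$. Multiples of $f^{1/2}w_\theta^{-3/2}$, restricted to compact subintervals of $(0,1)$, approach equality. Theorem~\ref{thm:bin}(c) now gives \eqref{eq:explicit}.

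For uniformly distributed priors, the integral in \eqref{eq:explicit} equals $2/\big(\sqrt{\theta/c_{10}}+\sqrt{(1-\theta)/c_{01}}\big)$, so
\[
D_K(\cB)\sim\frac{c_{10}c_{01}}{2(c_{10}+c_{01})}\,K^{-2}.
\]
For unit costs and $f$ symmetric about $1/2$, convexity and symmetry put the minimum at $\theta=1/2$, and the limit is $\frac14(\int\sqrt f)^2$. The least favorable curvature $H$ is then proportional to $\sqrt f$, and so is its point density $(fH)^{1/3}$. This is the point density of the mean absolute error quantizer, which serves as the baseline in \cite{VV08}.

\subsection{Unknown Thresholds}

The convex hull in Theorem~\ref{thm:main} cannot be omitted. Let $M\ge3$, and let the observation be uninformative. Suppose that one decision costs $1$ if $h_j$ is true and $0$ otherwise, while all other decisions cost $t$. Then $J(p)=\min\{p_j,t\}$. Let $\cF$ consist of these functions for $0\le j<n$ and $0\le t\le1$. Each of them alone can be served with zero error by two cells.

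The members of $\cC$ are $\sum_j\int\min\{p_j,t\}\,\pi_j(dt)$, where the measures $\pi_j$ have total mass one. The matrix $H_J$ is diagonal, and its entries are the densities $\pi_j'(p_j)$. Let $\mu$ be uniform on $[0,1/n]^n$. Since $(\det H_J)^{1/n}\le\frac1n\sum_j\pi_j'(p_j)$, the average of $(\det H_J)^{1/n}$ over this cube is at most one. Jensen's inequality gives $Z(J)\le\frac12q_n\|f\|_s=q_n/(2n^2)$, with equality when each $\pi_j$ is Lebesgue measure on $[0,1/n]$. Hence
\[
D_K(\cF)\sim\frac{q_n}{2n^2}K^{-2/n},
\]
which is $5/(144\sqrt3\,K)$ for three hypotheses.

\section{Conclusion and Future Work}\label{sec:conc}

We have extended the high-rate formula \eqref{eq:VV} from one smooth binary test to arbitrary families of tests. With three or more hypotheses, a decision maker who fixes the categories first has, asymptotically, the same worst-case loss over a convex family as one who tailors them to the model. With two hypotheses and $\int f>0$, an arbitrarily small uniform neighborhood of a nominal Bayes risk already separates these two losses by a factor of three. The referee's binary call is thus the one case in which the order of the two choices affects the constant.

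Several questions remain. For binary families outside parts (b) and (c) of Theorem~\ref{thm:bin}, we have only the bounds of part (a). The quantizers of Theorem~\ref{thm:main} come from a random construction and may have nonconvex cells; we do not know whether convex cells attain the same constant. Finally, the proofs give no rate of convergence, which would be needed to apply the results when the number of categories is small.

\end{document}
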